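# Convergent Message Passing for the Independent Cascade Model: deterministic marginals in nearly linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytical estimators for the Independent Cascade (IC) model gain speed by treating the branches that enter a node as independent. The resulting error persists at every order of dynamic message passing (DMP). Požar and Krész asked whether dependence between branches can be represented without losing near-linear scalability.

We answer this question with a decreasing hierarchy of upper bounds that reaches the exact final marginals. Its error at level $K$ is the probability of two disjoint clusters, each with more than $K$ nodes. On every directed network with $n$ nodes and $m$ edges, we evaluate level $K$ at all nodes, deterministically and to accuracy $\eta$, in time $(n+m)(2^K\eta^{-1}\log n)^{O(1)}$.

If each node is a seed with probability at least $s$, this gives all marginals within $\varepsilon$ in time $(n+m)(\log n)^{O(1)}(2/\varepsilon)^{O(1/s)}$. No condition on degrees, cycles or diffusion strength is needed. We also obtain guarantees for randomly drawn seed sets, and for arbitrary seed sets on expanders and under the weighted-cascade model.

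## 1 Introduction

Activation probabilities in the IC model underlie influence maximization [2] and network epidemic modeling [3]. Computing them exactly is #P-hard [4], so they are either sampled or approximated by deterministic recursions such as DMP [5].

Požar and Krész [1] recently organized these recursions into one framework. They proved that remembering more of the current propagation path gives successively tighter upper bounds. They also pointed to an error that such memory does not address: two branches can share an ancestor. Their Discussion asks whether this dependence can be captured at near-linear cost.

The difficulty is that a branch must know which nodes the earlier branches have used. With maximum degree $\Delta$, remembering $K$ nodes can require $\Delta^{\Theta(K)}$ states, and $\Delta$ can be of order $n$. We remove the degree from this cost.

Our contributions are:

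- An exact cavity recursion, which has the form of a mean-field equation but takes values in a noncommutative algebra.
- A deterministic compression of its messages, with a proof that compression errors contract. This gives a convergent hierarchy whose cost at each level is nearly linear on all networks (Theorem 1).
- Convergence rates independent of network size in four regimes (Theorem 2). One is the random-seed protocol used in the benchmark of [1].
- A conditional lower bound showing that polynomial dependence on $1/\varepsilon$ is necessary (Proposition 3).

To our knowledge, this is the first deterministic fully polynomial approximation scheme for positive seed density on unrestricted networks. We do not obtain a uniform rate for an arbitrary seed set on an arbitrary network.

Section 2 defines the hierarchy, Section 3 derives the recursion, and Section 4 gives the algorithm. Section 5 establishes the rates, and Sections 6 and 7 discuss them. Appendix A proves Theorem 1, and Appendix B compares the construction with earlier work.

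## 2 Problem Formulation

### 2.1 Networks and the Independent Cascade Model

Consider a simple directed graph with $n\ge2$ nodes and $m$ edges. Edge $(v,u)$ is live with probability $p_{vu}$, and node $u$ is a seed with probability $\pi_u$, all independently. A fixed seed set is the case $\pi_u\in\{0,1\}$.

Add a source $z$, with an edge $(z,u)$ of probability $\pi_u$ for every $u$, and let $V$ be the enlarged node set. In the live-edge graph, let $F$ be the set of nodes reachable from $z$, and let $R_u$ be the set of nodes that reach $u$. These sets contain $z$ and $u$, respectively. The final marginal is
$$p_u=\Pr[u\in F].$$

### 2.2 A Convergent Hierarchy

For $K\ge1$, define
$$
p_u^{[K]}=p_u+\Pr\big[u\notin F,\ |F|>K,\ |R_u|>K\big]. \tag{1}
$$
If $u\notin F$, then $F$ and $R_u$ are disjoint. Hence
$$p_u\le\cdots\le p_u^{[2]}\le p_u^{[1]},\qquad p_u^{[K]}=p_u\quad\text{for }K\ge n/2 .$$
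Inclusion–exclusion gives
$$
\begin{aligned}
1-p_u^{[K]}={}&\Pr[z\notin R_u,\ |R_u|\le K]+\Pr[u\notin F,\ |F|\le K]\\
&-\Pr[u\notin F,\ |F|\le K,\ |R_u|\le K].
\end{aligned}\tag{2}
$$
Our goal is to evaluate these three terms without listing the possible clusters.

## 3 An Exact Cavity Recursion

### 3.1 Existing Solutions and the Remaining Error

Let every node be a seed with probability $s$. Take a directed path of $\ell$ nodes whose last node points to two further nodes, both of which point to $u$. Give all edges probability one, and put $y=(1-s)^\ell$. Then $1-p_u=(1-s)^3y$.

This graph is acyclic, so cavity exclusions have no effect. DMP of every order converges to $(1-s)^3y^2$ instead. For small $s$ and $y\approx1/2$, its error is close to $1/4$. The shared path must be remembered *between* branches.

### 3.2 Records and Messages

Fix $K$ and $\eta\in(0,1)$, and set
$$L=2K,\qquad b=\lceil\ln(20K^2/\eta)\rceil,\qquad J=3bL .$$

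A **record** is a pair $\tau=(A,B)$ of disjoint subsets of $V$ whose support $A\cup B$ has at most $L$ elements. It describes part of a search: $A$ is newly marked, and $B$ was found already marked. The record **applies to** a marked set $D$ if $B\subseteq D$ and $A\cap D=\emptyset$. It then changes $D$ to $D\cup A$.

Define
$$(A,B)(A',B')=\big(A\cup A',\ B\cup(B'\setminus A)\big)$$
if $A'\cap(A\cup B)=\emptyset$ and the combined support has at most $L$ elements. Otherwise the product is zero.

Apart from the size limit, this is composition of the partial maps $D\mapsto D\cup A$. Supports combine by union, so the product remains associative with the limit. Its identity is $\mathbf 1=(\emptyset,\emptyset)$. Write
$$\mathrm{new}_u=(\{u\},\emptyset),\qquad \mathrm{old}_u=(\emptyset,\{u\}).$$

A **message** is a real linear combination $M=\sum_\tau M(\tau)\tau$, and $|M|=\sum_\tau|M(\tau)|$. We call $M$ **substochastic** if $M\ge0$ and
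$$\sum_{\tau\text{ applies to }D}M(\tau)\le1\qquad\text{for every }D\subseteq V.$$
Products and convex combinations preserve this property.

### 3.3 The Recursion

Put
$$\lambda_{vu}=\min\{-\ln(1-p_{vu}),\,b\},\qquad \Lambda_u=\sum_v\lambda_{vu},\qquad w_{vu}=\lambda_{vu}/\Lambda_u,$$
with $w_{vu}=0$ if $\Lambda_u=0$. Let $c_{uj}=e^{-\Lambda_u}\Lambda_u^j/j!$.

Independently give each node $u$ a list of Poisson$(\Lambda_u)$ many independent draws from the distribution $w_{\cdot u}$. Declare $(v,u)$ live if $v$ occurs in this list. This is the IC model with edge probabilities capped at $1-e^{-b}$.

The **search from $u$** marks $u$ and reads its list in order. It skips marked entries and calls itself on unmarked ones. If the initially marked set is $D$, its record consists of the set $A$ of nodes it marks and the set $B$ of nodes of $D$ that it encounters.

Starting from $M_u^{(0)}=0$, define
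$$
G_u^{(t)}=\sum_v w_{vu}\big(\mathrm{old}_v+M_v^{(t)}\big),\qquad
M_u^{(t+1)}=\frac14\,\mathrm{new}_u\sum_{j=0}^{J}c_{uj}\big(G_u^{(t)}\big)^j. \tag{3}
$$
The factor $1/4$ stabilizes the computation and is undone at the end. Without it, and with $J=\infty$, the fixed-point equation reads
$$M_u=\mathrm{new}_u\exp\Big(\sum_v\lambda_{vu}(\mathrm{old}_v+M_v-\mathbf 1)\Big).$$

**Lemma 1.** *Every record in $M_u^{(t)}$ has $u\in A$. If $u\notin D$ and $\tau=(A,B)$ applies to $D$, then $4^{|A|}M_u^{(t)}(\tau)$ is the probability that the search from $u$, started with $D$ marked, has record $\tau$, nests at most $t$ calls, and reads no list longer than $J$. In particular, $4M_u^{(t)}$ and $G_u^{(t)}$ are substochastic.*

*Proof.* Use induction on $t$. Marking $u$ has record $\mathrm{new}_u$. Processing an entry $v$ has record $\mathrm{old}_v$ if $v$ is marked, and otherwise has the record of a search from $v$.

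The lists of unmarked nodes are unread, so they are independent of the past. Given the current marked set, the record of the next entry is therefore described by the applicable terms of $G_u^{(t)}$. Records of consecutive steps multiply, and summing over the list length gives (3). Since supports only grow, the size limit does not affect the coefficient of a record within that limit. ∎

### 3.4 Reading Out the Marginals

Let
$$W_u(A,B)=4^{|A|}M_u^{(K)}(A,B)\,\mathbb 1\{|A|\le K\}.$$
This message is substochastic by Lemma 1. Let $W'$ be the corresponding message at $z$ in the reversed graph. Define
$$
Q_u=\sum_{A\not\ni z}W_u(A,\emptyset)+\sum_{D\not\ni u}W'(D,\emptyset)
-\sum_D W'(D,\emptyset)\sum_{\tau\text{ applies to }D}W_u(\tau). \tag{4}
$$

**Lemma 2.** *For every $u$, $\;|1-Q_u-p_u^{[K]}|\le\eta/2$.*

*Proof.* We first bound the effect of capping. Couple the original and capped models monotonically. Explore $F$ by testing only edges into undiscovered nodes, and stop on finding $K+1$ nodes. A tested capped edge is live in both models with probability $1-e^{-b}$, and it then discovers a node. The two explorations thus agree except with probability $Ke^{-b}$.

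The same holds for $R_u$. These two explorations determine the event measured by $p_u^{[K]}$, so capping costs at most $2Ke^{-b}$.

Now work in the capped model, and ignore the list limit $J$ for the moment. By Lemma 1, the first two terms of (4) equal those of (2).

For the third term, fix $D\not\ni u$ with $|D|\le K$. The event $F=D$ depends only on edges with tails in $D$. On this event, $R_u$ is the set of nodes that reach $u$ inside $V\setminus D$. That set is independent of the event, and it is exactly the set marked by the search started with $D$ marked. If it has at most $K$ nodes, the record has support at most $L$. Hence the third terms also agree.

It remains to restore the list limit. Every list in a contributing search has at most $L$ distinct entries. If such a list is longer than $J$, one of the first $L$ in-edges with nonzero multiplicity has multiplicity greater than $3b$. Conditional on being nonzero, a multiplicity is dominated by $1+\mathrm{Poisson}(b)$, and
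$$\Pr[\mathrm{Poisson}(b)\ge3b]\le e^b2^{-3b}\le e^{-b}.$$
A union bound over the first $K$ lists gives a loss of at most $KLe^{-b}$ per search. Four searches occur in (4). The total error is at most $(2K+8K^2)e^{-b}\le\eta/2$. ∎

## 4 The New Approximation Method

### 4.1 Compression of Messages

A function $\varphi$ from records to $[-1,1]$ is a **$k$-local test** if, for some $X\subseteq V$ with $|X|\le k$, it depends only on
$$A\cap X,\qquad B\cap X,\qquad |A|,\qquad |B|.$$
Write $\varphi(M)=\sum_\tau\varphi(\tau)M(\tau)$. A few reweighted records can reproduce all local tests simultaneously.

**Lemma 3.** *For $\xi\in(0,1)$ there are $r=(2^L\xi^{-1}\log n)^{O(1)}$ and a deterministic procedure $\mathcal C$ with the following properties. Given $M\ge0$ with $h$ terms, it uses $h\,r^{O(1)}$ arithmetic operations and returns $\mathcal CM\ge0$, supported on at most $r$ of the same records. It preserves the total weight at each value of $(|A|,|B|)$, and*
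$$|\varphi(\mathcal CM)-\varphi(M)|\le\xi|M|\qquad\text{for every $3L$-local test }\varphi.$$

*Proof.* Identify $(A,B)$ with $T=(A\times\{1\})\cup(B\times\{2\})$.

By [6], there is an explicit family $\mathcal H$ of $O((\beta^{-1}\log n)^2)$ maps $\chi:V\times\{1,2\}\to\{0,1\}$ on which every nonempty parity has bias at most $\beta$. Each value $\chi(x)$ is computable in time polynomial in $\log(n/\beta)$. By Fourier inversion, every pattern on $k$ coordinates has frequency within $\beta$ of $2^{-k}$.

For $0\le i,i'\le L$ and $\chi\in\mathcal H$, use the features
$$I_{ii'}=\mathbb 1\{|A|=i,\ |B|=i'\},\qquad I_{ii'}\,\mathbb 1\{\chi=1\text{ on }T\}.$$
Let $r$ be their number.

Insert the terms of $M$ one at a time. Whenever $r+1$ records have positive weight, find a linear dependence among their feature vectors. Shift the weights along it until the first one vanishes. This preserves nonnegativity and every feature sum.

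For $Y\subseteq V\times\{1,2\}$ with $|Y|\le6L$, the function
$$I_{ii'}\,2^{|Y|+i+i'}\ \mathbb E_{\chi\in\mathcal H}\big[\mathbb 1\{\chi=0\text{ on }Y\}\,\mathbb 1\{\chi=1\text{ on }T\}\big]$$
is a linear combination of features. It differs pointwise from $I_{ii'}\mathbb 1\{T\cap Y=\emptyset\}$ by at most $2^{7L}\beta I_{ii'}$.

For fixed $(i,i')$, a $3L$-local test is a function of at most $6L$ bits $\mathbb 1\{x\notin T\}$. Its multilinear expansion consists of such disjointness indicators, with absolute coefficients summing to at most $3^{6L}$. The test is therefore uniformly within $3^{6L}2^{7L}\beta$ of the feature span. Choose $\beta=\xi/(2\cdot3^{6L}2^{7L})$. ∎

### 4.2 Compressed Message Passing

Set
$$\gamma=\frac{\eta}{16J\cdot64^K},\qquad \xi=4^{-L}\gamma .$$

**Algorithm 1.**

1. Initialize $\widetilde M_u=0$ at every node.
2. For $K$ rounds, update all nodes using the previous round's messages:
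$$\widehat G=\sum_vw_{vu}(\mathrm{old}_v+\widetilde M_v),\qquad \widetilde G=\mathcal C\widehat G,$$
$$P_0=\mathrm{new}_u,\qquad P_{j+1}=\mathcal C(P_j\widetilde G)\quad(0\le j<J),$$
$$\widetilde M_u\leftarrow\mathcal C\Big(\frac14\sum_{j=0}^Jc_{uj}P_j\Big).$$
3. Repeat steps 1 and 2 on the reversed graph.
4. Evaluate (4) with the compressed messages, obtaining $\widetilde Q_u$. Return $\hat p_u=1-\widetilde Q_u$.

**Theorem 1 (Convergent hierarchy in nearly linear time).** *For every directed network, all edge and seed probabilities, every $K\ge1$ and every $\eta\in(0,1)$, Algorithm 1 deterministically returns estimates satisfying*
$$\max_u|\hat p_u-p_u^{[K]}|\le\eta$$
*in time $(n+m)(2^K\eta^{-1}\log n)^{O(1)}$. The implied constants are absolute.*

The proof is given in Appendix A.

## 5 Results

### 5.1 Dependence on the Diffusion Regime

**Theorem 2.** *Let $\varepsilon\in(0,1)$. The following guarantees hold in time $(n+m)(\log n)^{O(1)}\cdot C$.*

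**(a) Positive seed density.** *On any network with $\pi_u\ge s>0$ for all $u$, every marginal can be computed within $\varepsilon$, with $C=(2/\varepsilon)^{O(1/s)}$.*

**(b) A randomly drawn seed set.** *On any network, draw a uniformly random seed set of a prescribed size at least $sn$, and give it to the algorithm. With probability at least $1-\varepsilon$ over this input, the root mean squared error for that seed set is at most $\varepsilon$. Here $C=(2/\varepsilon)^{O(1/s)}$.*

**(c) Expanders.** *Give each original edge the rate $-\ln(1-p_{vu})$. Suppose that, for some $\kappa>1$, every set $A$ of at most $n/2$ original nodes has total entering rate and total leaving rate each at least $\kappa|A|$. Then, for every seed set, every marginal can be computed within $\varepsilon$, with $C=(2/\varepsilon)^{O_\kappa(1)}$.*

**(d) Weighted cascade.** *If $p_{vu}=1/d_{\rm in}(u)$, then, for every graph and every seed set, every marginal can be computed within $\varepsilon$, with $C=2^{O(1/\varepsilon^2)}$.*

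*Proof.* Apply Theorem 1 with $\eta=\varepsilon/2$. It remains to bound $\delta_u=p_u^{[K]}-p_u$. Let $R_u^\circ$ be the backward cluster in the original graph. It is independent of the seeds, and (1) gives
$$\delta_u\le\Pr\big[|R_u^\circ|>K\text{ and }R_u^\circ\text{ contains no seed}\big]. \tag{5}$$

(a) By (5), $\delta_u\le(1-s)^K$. Take $K=\lceil s^{-1}\ln(2/\varepsilon)\rceil$.

(b) Averaging (5) over the seed set gives $\mathbb E\delta_u^2\le\mathbb E\delta_u\le(1-s)^K$. Choose $K$ so that this is at most $\varepsilon^3/4$. By Markov's inequality, $n^{-1}\sum_u\delta_u^2\le\varepsilon^2/4$ with probability at least $1-\varepsilon$.

(c) The event $F\setminus\{z\}=A$ requires two independent events: a live forest rooted at the seeds spans $A$, and no live edge leaves $A$.

Let $\Pr'$ be the model with all original rates divided by $\kappa$. It is obtained by retaining each live edge independently with probability at least $1/\kappa$, because $1-e^{-\lambda/\kappa}\ge(1-e^{-\lambda})/\kappa$. A spanning forest therefore survives with probability at least $\kappa^{-|A|}$. Comparing also the probabilities that no edge leaves $A$, we obtain, for $|A|\le n/2$,
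$$\Pr[F\setminus\{z\}=A]\le\theta^{|A|}\,{\Pr}'[F\setminus\{z\}=A],\qquad\theta=\kappa e^{1-\kappa}<1.$$
The same argument applies to $R_u^\circ$. When $u\notin F$, these clusters are disjoint, so one has at most $n/2$ nodes. Summing over $A$ gives $\delta_u\le2\theta^K$.

(d) First delete all original edges entering seeds. A non-seed node of in-degree one has the same final state as its predecessor. Follow these predecessor links, and identify each such node with the first seed or node of different in-degree that is reached. If the links instead enter a cycle, the nodes concerned are never active and can be deleted. Drop loops and merge parallel edges. This takes linear time and preserves final marginals.

At each remaining node, the number of live original in-edges is dominated by $\mathrm{Bin}(d,1/d)$ for some $d\ge2$. For $0<g<1$,
$$\mathbb E\,g^{\mathrm{Bin}(d,1/d)}=\Big(1-\frac{1-g}{d}\Big)^d\ge\Big(\frac{1+g}{2}\Big)^2.$$
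Explore $R_u^\circ$ one node at a time, and let $a_t$ count the discovered but unprocessed nodes after $t$ steps. With $y=4g/(1+g)^2$, the process $y^tg^{a_t}$ is a bounded submartingale up to termination. Thus $\mathbb E\,y^{|R_u^\circ|}\ge g$.

For $K\ge2$, take $g=1-K^{-1/2}$, so that $1-y\ge1/(4K)$. Then
$$\delta_u\le\Pr[|R_u^\circ|>K]\le\frac{K^{-1/2}}{1-e^{-1/4}}\le\frac5{\sqrt K}.\qquad∎$$

In case (a), $p_u\ge s$. For fixed $s$, we therefore obtain a deterministic fully polynomial relative approximation of every marginal and of the expected spread.

### 5.2 Dependence on the Accuracy

Under the counting Exponential Time Hypothesis (#ETH), independent sets in $N$-vertex bipartite graphs cannot be counted deterministically in time $2^{o(N)}$ [7].

**Proposition 3.** *Assuming #ETH, no deterministic algorithm computes a marginal within $\varepsilon$ in time $n^{O(1)}(1/\varepsilon)^{o(1)}$, even when all $\pi_u=1/2$.*

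*Proof.* Let $H$ be bipartite, with sides $X,Y$ and $N$ vertices. Direct its edges from $Y$ to $X$ with probability one. Add a node $u$, with an edge of probability $2/3$ from every node of $X$. Conditioning on the live in-neighbors $A$ of $u$ gives
$$1-p_u=\sum_{A\subseteq X}\frac{2^{|A|}}{3^{|X|}}\,2^{-1-|A|-|N_H(A)|}=\frac{i(H)}{2\cdot3^{|X|}2^{|Y|}},$$
where $i(H)$ counts independent sets. Accuracy $\varepsilon=3^{-N}/5$ determines $i(H)$. ∎

## 6 Discussion

### 6.1 Sources of Approximation Error

Feedback and shared ancestry are treated as separate difficulties in [1]. Recursion (3) handles both through one operation, the encounter with a marked node. Clustering and high degree then cause no error by themselves. By (1), the only remaining structural error is a large cascade that misses a large backward cluster.

### 6.2 Limitations and Future Work

For a single seed on a general network, that error can stay large until $K$ is of order $n$. The constants in the running time are also large, and the exponent $O(1/s)$ is prohibitive at small seed densities. We have not implemented the method and make no claim of practical superiority to sampling.

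The results concern final marginals. Finite horizons would require records to carry activation times. Finally, compression makes discrete choices, so the estimator need not be differentiable.

## 7 Conclusion

Dependence between propagation branches can be carried by messages whose size is polylogarithmic in the network size. The resulting hierarchy reaches the exact marginals and has nearly linear cost at every fixed level. With positive seed density, it converges exponentially and uniformly over all networks and diffusion strengths.

## Appendix A. Proof of Theorem 1

**Theorem 1 (restated).** *Algorithm 1 satisfies $\max_u|\hat p_u-p_u^{[K]}|\le\eta$ and runs in time $(n+m)(2^K\eta^{-1}\log n)^{O(1)}$.*

Bounding each multiplication separately would lose a factor of at least $J$ per round, which is too much. We instead charge inherited errors only to first encounters with a node. These encounters also reduce a conserved upper bound on mass, so the charges telescope.

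### A.1 Measuring Errors in Context

Let $\mu(A,B)=2^{-|A\cup B|}$. This is the probability that the record applies to a uniformly random subset of $V$. Write
$$\langle M,\varphi\rangle=\sum_\tau M(\tau)\mu(\tau)\varphi(\tau),\qquad\mu(M)=\langle M,1\rangle .$$
For a record $\alpha$ and a substochastic message $N$, averaging over the random subset gives
$$\mu(\alpha N)\le\mu(\alpha),\qquad |N|\le2^L. \tag{6}$$

Define the seminorm
$$\|E\|=\sup_{\alpha,N,\varphi}\frac{|\langle\alpha EN,\varphi\rangle|}{\mu(\alpha)},$$
where $\alpha$ is a record, $N$ is substochastic, and $\varphi$ is $L$-local. For such $N,\varphi$ and any $P\ge0$, the definition and (6) give
$$\|EN\|\le\|E\|\le|E|,\qquad|\langle PEN,\varphi\rangle|\le\mu(P)\|E\|. \tag{7}$$

We next show that
$$\|\mathcal CM-M\|\le\gamma\qquad\text{if }M\ge0\text{ and }\mu(M)\le1. \tag{8}$$
Fix records $\alpha,\rho$ and an $L$-local test $\varphi$ with set $X$. Consider
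$$\tau\longmapsto\frac{\mu(\alpha\tau\rho)\,\varphi(\alpha\tau\rho)}{\mu(\alpha)},$$
with value zero when the product vanishes. Its absolute value is at most one, since supports only grow.

Outside $X\cup\operatorname{supp}\alpha\cup\operatorname{supp}\rho$, multiplication leaves $\tau$ unchanged, and only the two cardinalities matter. The displayed function is therefore $3L$-local. Apply Lemma 3 and sum over $\rho$ with weights $N(\rho)$. Since $|N|\le2^L$ and $|M|\le2^L$, the error is at most $4^L\xi=\gamma$. This proves (8). Compression also preserves $\mu$.

### A.2 Contraction of One Round

Let $M_v$ and $\widetilde M_v$ be the exact and compressed messages at the start of a round. Assume that
$$e=\max_v\|\widetilde M_v-M_v\|\le1/8 .$$
Compression introduces no new records, so every record in $\widetilde M_v$ has $v\in A$.

Fix $u$, and let $G$ be its exact message $G_u^{(t)}$. For $P\ge0$, define
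$$a(P)=\sum_\tau P(\tau)\mu(\tau)\sum_{v\notin\operatorname{supp}\tau}w_{vu}.$$
We claim that, for substochastic $N$ and $L$-local $\varphi$,
$$\mu(P\widehat G)\le\mu(P)-\tfrac14a(P),\qquad|\langle P(\widehat G-G)N,\varphi\rangle|\le e\,a(P). \tag{9}$$

Consider one record $\tau$ and one node $v$.

- If $v\in\operatorname{supp}\tau$, then $\tau\,\mathrm{old}_v=\tau$ and $\tau M_v=\tau\widetilde M_v=0$. Mass is unchanged, and no error is inherited.
- If $v\notin\operatorname{supp}\tau$, then $\mu(\tau\,\mathrm{old}_v)\le\mu(\tau)/2$. Also $\mu(\tau M_v)\le\mu(\tau)/8$, because $4M_v$ is substochastic and requires $v$ to be absent from the random subset. Consequently,
$$\mu\big(\tau(\mathrm{old}_v+\widetilde M_v)\big)\le\big(\tfrac12+\tfrac18+e\big)\mu(\tau)\le\tfrac34\mu(\tau).$$
The inherited error is at most $e\mu(\tau)$.

Summing over $\tau$ and $v$ proves (9).

Taking $P=\mathbf 1$ gives $\mu(\widehat G)\le1$, so $\|\widetilde G-\widehat G\|\le\gamma$. Equations (7) and (9) then yield
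$$\mu(P_{j+1})=\mu(P_j\widetilde G)\le(1+\gamma)\mu(P_j).$$
Since $\mu(P_0)=1/2$ and $\gamma J\le1/16$, all these masses are at most one. Thus (8) applies to every compression in the round.

Now fix a record $\alpha$, and put
$$m_j=\frac{\mu(\alpha P_j)}{\mu(\alpha)},\qquad a_j=\frac{a(\alpha P_j)}{\mu(\alpha)}.$$
We have $m_0\le1/2$, and (7)–(9) give
$$m_{j+1}\le m_j-\tfrac14a_j+\gamma m_j+\gamma .$$
By induction, $m_j\le1/2+2\gamma j\le1$. Summing the inequalities gives
$$\sum_{j<J}a_j\le2+8\gamma J. \tag{10}$$

Use the telescoping identity
$$P_j-\mathrm{new}_uG^j=\sum_{i<j}\Big[(P_{i+1}-P_i\widetilde G)+P_i(\widetilde G-\widehat G)+P_i(\widehat G-G)\Big]G^{\,j-i-1}.$$
The right-hand powers of $G$ are substochastic. Multiply by $\alpha$ on the left and a substochastic $N$ on the right, test against $\varphi$, and divide by $\mu(\alpha)$. The three bracketed terms contribute at most $\gamma$, $\gamma m_i$ and $ea_i$, respectively. By (10) and $e\le1/8$,
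$$\|P_j-\mathrm{new}_uG^j\|\le2\gamma J+e(2+8\gamma J)\le2e+3\gamma J.$$

Combine these bounds with weights $c_{uj}/4$, and include the final compression. Since $J\ge4$, the next round's error satisfies
$$e_{\rm next}\le\tfrac12e+\tfrac34\gamma J+\gamma\le\tfrac12e+\gamma J.$$
Starting from zero, every round therefore has
$$e\le2\gamma J\le1/8. \tag{11}$$
The same argument applies to the reversed graph.

### A.3 Error of the Readout

For $|A|\le K$, we have $4^{|A|}/\mu(A,B)\le16^K$. This rescaling depends only on the two cardinalities. Hence (11) implies, for every $L$-local test $\varphi$,
$$|\varphi(\widetilde W_u-W_u)|\le\zeta,\qquad|\varphi(\widetilde W'-W')|\le\zeta,\qquad\zeta=2\gamma J\,16^K\le1.$$
Each of the first two terms of (4) thus has error at most $\zeta$.

In the third term, the condition that $\tau$ applies to $D$ is a local test of $\tau$ for fixed $D$. Indeed, $B\subseteq D$ is equivalent to $|B\cap D|=|B|$. For fixed $\tau$, it is also a local test of $(D,\emptyset)$.

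First replace $\widetilde W_u$ by $W_u$. This costs at most $2\zeta$, since $\sum_D\widetilde W'(D,\emptyset)\le1+\zeta$. Then replace $\widetilde W'$ by $W'$. By (6), this costs at most $|W_u|\zeta\le4^K\zeta$. Therefore
$$|\widetilde Q_u-Q_u|\le(4+4^K)\zeta\le\eta/4 .$$
Together with Lemma 2, the total error is at most $3\eta/4$.

### A.4 Running Time and Precision

Each stored message has at most $r=(2^K\eta^{-1}\log n)^{O(1)}$ terms. Forming and compressing $\widehat G$ costs $(1+d_{\rm in}(u))r^{O(1)}$ operations. Each of the $J$ products has at most $r^2$ terms. There are $K$ rounds in each direction, and the readout costs $r^{O(1)}$ per node. This gives the stated bound.

Exact real arithmetic is unnecessary. Round the rates down with total error at most $\eta/8$, which changes the live-edge law by at most $\eta/8$ in total variation. Run $\mathcal C$ with $\xi/2$. Round down the Poisson coefficients, and round down the weights after each elimination.

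Rounding down preserves nonnegativity and does not increase $\mu$. Since $\|E\|\le|E|$, precision $O(L+\log(nr/\gamma))$ bits keeps the total error of each compression below $\gamma$. These are the only properties of compression used in Section A.2, apart from its introducing no new records. The error bound $\eta$ and the running time thus also hold in the bit model, after reading the input. ∎

## Appendix B. Relation to Earlier Work

**Nonbacktracking and higher-order bounds.** Karrer and Newman [3], Lokhov and Saad [5], Abbe, Kulkarni and Lee [8], and Požar and Krész [1] obtain upper bounds by factorizing incoming branches. Our records pass information from one branch to the next, which is what permits convergence to the true marginals.

**Loop-containing neighborhoods.** Cantwell and Newman [9] incorporate short loops through local neighborhoods, and [10] applies this approach to cascades. Exact enumeration of a neighborhood can be exponential in its size. Our message size is independent of neighborhood size.

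**Sampling and local exploration.** Backward clusters are the reverse-reachable sets of Borgs et al. [11]. Treating a large local cluster as evidence of a global outbreak also underlies the randomized algorithms of Alimohammadi, Borgs and Saberi [12]. Our contribution is the deterministic evaluation of (1) without degree bounds. Feng, Fu and Guo [13] give a randomized fully polynomial scheme for two-terminal reliability on all graphs. Their result needs no assumption on the seeds.

**Representative families and small sample spaces.** Retaining few partial solutions for all small future tests is the principle of representative families [14]. Counting versions appear in balanced hashing [15] and representative weight functions [16]. Reducing a distribution while preserving linear constraints is Carathéodory's argument, used for derandomization by Koller and Megiddo [17]. Lemma 3 combines these ideas with small-bias spaces [6]. Cascades additionally require the marked-node tests in (3) and the contraction estimate, because a cluster of $K$ nodes may revisit its nodes on the order of $K^2$ times.
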